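# Post-Selection Inference for the Interval-Censored Cox Model under Rare Selection and in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Weng (2023) proved that a truncated Gaussian pivot is asymptotically uniform given the model and signs selected by the lasso in the Cox model with interval-censored data. Their theorem assumes a fixed dimension, coefficients of order $n^{-1/2}$, a penalty of order $n^{1/2}$ and a selection probability bounded away from zero. We prove a finite-sample bound for the same procedure that needs none of these four assumptions and covers an estimated information matrix. In fixed dimension, the pivot is valid uniformly over bounded coefficients, for selection probabilities as small as $\exp\{-o(n^{1/2}/\log^{3/2}n)\}$ and penalties as large as $o(n^{3/4}/\log^{3/4}n)$. An example shows that the exponents $1/2$ and $3/4$ cannot be increased. Under sparsity, the bound allows the number of covariates to be exponential in a power of $n$.

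## 1 Introduction

In studies with periodic examinations, the onset of a disease is known only to fall between two visits. A common analysis selects predictors by the lasso in a Cox model and then reports intervals for the selected coefficients. The conditional approach (Fithian et al., 2014; Lee et al., 2016) asks that the interval $C_j$ for a coefficient $\tilde\beta_j^M$ of the selected model satisfy
$$P(\tilde\beta_j^M\in C_j\mid \hat M=M,\ \hat s=s)\approx 1-\alpha, \tag{1}$$
where $\hat M$ and $\hat s$ are the support and signs of the lasso estimator. Taylor and Tibshirani (2018) proposed such intervals for likelihood models. Zhang, Li and Weng (2023), hereafter ZLW, adapted them to interval censoring and proved (1) by a contiguity argument.

That argument leaves out several cases of interest. All coefficients must tend to zero, so even one effect of fixed size is excluded. The selection probability must not vanish, although selection bias is most severe after an unlikely selection. The dimension must be fixed, and ZLW list the high-dimensional case as an open problem.

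Related work addresses some of these points in other models. Tian and Taylor (2017) and Tibshirani et al. (2018) study the truncated Gaussian pivot in non-Gaussian linear regression. Jasiak and Tuvaandorj (2026) treat generalized linear models of growing dimension by Gaussian coupling. Tian and Taylor (2018) and Panigrahi (2023) reach rare selection events through randomization or held-out data, and Perry et al. (2026) add noise to fixed-dimensional penalized M-estimators. The local asymptotic theory of García Rasines and Young (2026) is parametric and assumes a nonvanishing selection probability. For interval-censored data in high dimensions, Pak et al. (2024) prove oracle properties for folded concave and adaptive penalties, but do not consider conditional inference. To our knowledge, the theorem of ZLW remains the strongest guarantee of the form (1) for this model.

This paper makes three contributions. First, Theorem 1 bounds the conditional Kolmogorov distance between the pivot and the uniform law, explicitly in the sample size, dimension, sparsity, penalty and selection probability. The lasso is not randomized, and the baseline hazard is estimated by unrestricted nonparametric maximum likelihood. Second, the bound covers the fully data-based pivot, with an explicit increment for the numerical information estimator. Third, Theorem 2 shows that in fixed dimension the permitted ranges of the selection probability and the penalty are optimal up to logarithmic factors.

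Section 2 reviews the pivot and the earlier theorem. Section 3 describes the procedure, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendix.

We write $v_M$ and $v_{-M}$ for subvectors, $\mathcal I_{M,M}$ for submatrices, $e_j$ for unit vectors and $I(\cdot)$ for indicators. The empirical measure is $\mathbb P_n$, the standard normal distribution function is $\Phi$, and $\mathbf 1=(1,1)^\top$. Throughout, $n\ge3$, the number of covariates is $p$, and $w=\log(np)$.

## 2 Review of Post-Selection Conditional Inference

### 2.1 The truncated Gaussian pivot

Let $\bar\theta\sim N(\theta,\Sigma)$ be conditioned to lie in a polyhedron. For $\gamma\ne0$ put $\varsigma^2=\gamma^\top\Sigma\gamma$ and $y=\gamma^\top(\bar\theta-\theta)/\varsigma$. Let $[-t_-,t_+]$ be the set of $h$ for which $\bar\theta+h\Sigma\gamma/\varsigma$ stays in the polyhedron. By Theorem 5.2 of Lee et al. (2016),
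$$\mathsf F(y,t_-,t_+)=\frac{\Phi(y)-\Phi(y-t_-)}{\Phi(y+t_+)-\Phi(y-t_-)} \tag{2}$$
is uniform on $(0,1)$. The usual truncation limits are $\mathcal V^\pm=\gamma^\top\bar\theta\pm\varsigma t_\pm$. Inverting (2) in $\gamma^\top\theta$ gives a confidence interval.

### 2.2 The existing result under interval censoring

ZLW apply (2) to a one-step correction of the lasso, with $\Sigma$ the inverse efficient information of the selected model. They show that the pivot converges conditionally to the uniform law when $p$ is fixed, $\beta^*=n^{-1/2}\theta^*$, the penalty satisfies $\lambda/n^{1/2}\to C<\infty$, and $\liminf P(\hat M=M,\hat s=s)>0$. The variance and truncation limits in their theorem use the true information matrix, and no rate is given.

## 3 Methodology

### 3.1 Set-up

Given $X\in\mathbb R^p$, the failure time $T$ has cumulative hazard $\Lambda^*(t)\exp(\beta^{*\top}X)$. A subject is inspected at times $U_1<\dots<U_K$, where $K\ge1$ is random, independently of $T$ given $X$. We observe $n$ independent copies of $Z=(X,L,R)$, where $(L,R]$ is the inspection interval containing $T$. The values $L=0$ and $R=\infty$ are allowed. The word *endpoint* refers only to values of $L$ or $R$ in $(0,\infty)$.

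We work with $H=\log\Lambda$, with $H(0)=-\infty$ and $H(\infty)=\infty$. One subject has log likelihood $\psi(z)$, where
$$\psi(z_1,z_2)=\log\{\exp(-e^{z_1})-\exp(-e^{z_2})\},\qquad z=z(\beta,H)=(H(L),H(R))^\top+(\beta^\top X)\mathbf 1 .$$
For a real function $f$ on $(0,\infty)$, let $f[Z]=(f(L),f(R))^\top$, with $f(0)=f(\infty)=0$. We often write $f$ for $f[Z]$. For $A\subset(0,\infty)$ let $\mu(A)=P(L\in A)+P(R\in A)$. Its empirical version is $\mu_n$, and $\|f\|_n^2=\int f^2d\mu_n$.

Put $z^*=z(\beta^*,H^*)$, $\xi=\nabla\psi(z^*)$ and $B=-\nabla^2\psi(z^*)$. Derivatives in an infinite coordinate are zero. The least favorable direction $g_j$ minimizes $E(X_j\mathbf 1-g)^\top B(X_j\mathbf 1-g)$ over $g\in L_2(\mu)$. With $X_j^\circ=X_j\mathbf 1-g_j[Z]$, the efficient score and information are
$$\tilde\ell_j=\xi^\top X_j^\circ,\qquad \mathcal I=E\tilde\ell\tilde\ell^\top .$$

### 3.2 Post-lasso conditional inference

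Let $\hat H_\beta$ maximize $\mathbb P_n\psi\{z(\beta,H)\}$ over all nondecreasing $H$ with values in $[-\infty,\infty]$. Let $l_n(\beta)=n\mathbb P_n\psi\{z(\beta,\hat H_\beta)\}$ be the profile log likelihood and $S=\nabla l_n$ its score. The lasso estimator $\hat\beta$ is any measurable maximizer of $l_n(\beta)-\lambda\|\beta\|_1$, where $\lambda$ is deterministic. Put $\lambda_0=\lambda/n^{1/2}$.

Fix $M\neq\emptyset$ and $s\in\{-1,1\}^M$, and suppose that $\mathcal E=\{\hat M=M,\hat s=s\}$ has positive probability. The target is that of ZLW, with the information evaluated at the true parameter:
$$\tilde\beta^M=\beta^*_M+\mathcal I_{M,M}^{-1}\mathcal I_{M,-M}\beta^*_{-M}. \tag{3}$$
It equals $\beta_M^*$ when $M$ contains $M^*=\operatorname{supp}\beta^*$.

Given a symmetric estimator $\hat{\mathcal I}$ of $\mathcal I_{M,M}$, the one-step estimator is $\bar\beta^M=\hat\beta_M+(\lambda/n)\hat{\mathcal I}^{-1}s$. Let $\hat\varsigma^2=\gamma^\top\hat{\mathcal I}^{-1}\gamma$ and $\hat\nu=\hat{\mathcal I}^{-1}\gamma/\hat\varsigma$. The pivot is
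$$\hat F=\mathsf F(\hat Y,\hat t_-,\hat t_+),\qquad \hat Y=\frac{n^{1/2}\gamma^\top(\bar\beta^M-\tilde\beta^M)}{\hat\varsigma},\qquad \frac1{\hat t_\pm}=\max_{j\in M}\frac{(\mp s_j\hat\nu_j)_+}{n^{1/2}|\hat\beta_j|}. \tag{4}$$
It may be defined arbitrarily when $\hat{\mathcal I}$ is not positive definite. We measure its error by
$$\mathcal K(M,s,\gamma)=\sup_{0\le u\le1}\big|P(\hat F\le u\mid\mathcal E)-u\big| .$$
The equal-tailed interval then has conditional coverage within $2\mathcal K$ of its nominal level.

### 3.3 Information estimation

We use the sPRES estimator of ZLW, which builds on Xu et al. (2014), with a specific increment. For $j\in M$, its $j$th row is
$$-\frac{S_M(\hat\beta-2\epsilon e_j)-8S_M(\hat\beta-\epsilon e_j)+8S_M(\hat\beta+\epsilon e_j)-S_M(\hat\beta+2\epsilon e_j)}{12n\epsilon},\qquad \epsilon=|M|^{-1/2}n^{-1/4}. \tag{5}$$
The resulting matrix is then symmetrized.

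## 4 Main Results

### 4.1 Idea of proof

This subsection is informal. Given a selection event of probability $e^{-a^2}$, the scaled lasso estimator can lie within about $1/a$ of the boundary of the selection region. The pivot depends on its law at that scale. The baseline estimator converges at rate $n^{-1/3}$, so the usual bound on the remainder in a linear expansion is $n^{-1/6}$. A Gaussian approximation based on that expansion therefore stops near $a^2=n^{1/3}$.

We compare two samples instead. Replacing about $n^{1/2}$ observations by draws from a tilted law translates the estimator by a prescribed vector. The two remainders nearly cancel, and the translation has error about $n^{-1/4}$. Since the likelihood ratio of the two samples is explicit, we can compare the probabilities of nearby rare sets with small relative error, without approximating either one.

Coupling a sample with a slightly perturbed copy is a known device for anti-concentration (Chatterjee, 2019; Bates and Chatterjee, 2020). Here it also identifies the conditional law. The main new ingredient is the two-sample expansion of the profile score in Lemma 3.

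### 4.2 A finite-sample bound

Fix $C_0\ge1$. Everything else, including the law of $Z$, may depend on $n$.

**Condition 1.** Almost surely $\|X\|_\infty\le C_0$ and $|\beta^{*\top}X|\le C_0$. The inspection times lie in an interval $[\zeta,\tau]\subset(0,\infty)$ on which $|H^*|\le C_0$.

**Condition 2.** Almost surely, for each $1\le l<K$ there are $U_l\le t\le t'\le U_{l+1}$ such that $H^*(t')-H^*(t)$, $\mu[U_l,t]$ and $\mu[t',U_{l+1}]$ are all at least $1/C_0$.

**Condition 3.** For each $j$, $g_j=\chi_j\circ H^*$ holds $\mu$-almost everywhere for some $C_0$-Lipschitz function $\chi_j$. The eigenvalues of $\mathcal I$ lie in $[1/C_0,C_0]$.

**Condition 4.** For some $k\le p$, we have $|M\cup M^*|\le k$ and $\max_j\|\mathcal I^{-1}e_j\|_1\le C_0k^{1/2}$. Also $\lambda_0\ge1/C_0$, unless $M=\{1,\dots,p\}$.

Conditions 1–3 are quantitative forms of the regularity used by ZLW. Condition 2 is void for current status data. It holds if visits are a fixed distance apart or more, the inspection times have support $[\zeta,\tau]$, and $\Lambda^*$ is continuous and strictly increasing. To see this, take $t$ and $t'$ to trisect $[U_l,U_{l+1}]$.

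The Lipschitz part of Condition 3 holds whenever the least favorable direction $h^*$ of ZLW is bounded. Indeed, $g_j(t)=\Lambda^*(t)^{-1}\int_0^th_j^*d\Lambda^*$, so $dg_j/dH^*=h_j^*-g_j$. Section 6.2 gives sufficient conditions that are uniform in $p$.

The first two requirements of Condition 4 are automatic for $k=p$. The second also holds when the columns of $\mathcal I^{-1}$ are $k$-sparse, as in the debiasing literature (van de Geer et al., 2014).

Define
$$d=\log\frac1{P(\mathcal E)},\qquad a^2=d+k(w+\lambda_0^2),\qquad N=\begin{cases}\min(p,\ a^2/\lambda_0^2),&\lambda_0\ge C_1w^{1/2},\\ p,&\text{otherwise,}\end{cases} \tag{6}$$
where $C_1$ is a sufficiently large constant depending only on $C_0$.

**Theorem 1.** *Under Conditions 1–4 there is a constant $C$, depending only on $C_0$, such that for every $\gamma\neq0$ and $\iota\ge0$,*
$$\mathcal K(M,s,\gamma)\le C\,\Xi^{1/2}+P\big(\|\hat{\mathcal I}-\mathcal I_{M,M}\|_{\rm op}>\iota\mid\mathcal E\big),\qquad \Xi=Na\Big\{\Big(\frac{k^3w^3}{n}\Big)^{1/4}+\iota\Big\}. \tag{7}$$
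*If $\hat{\mathcal I}$ is the estimator (5) or the true $\mathcal I_{M,M}$, then $\mathcal K(M,s,\gamma)\le C(Na)^{1/2}(k^3w^3/n)^{1/8}$.*

In the remaining statements, $\hat{\mathcal I}$ is either of these two matrices. Taking $k=p$ gives the following.

**Corollary 1.** *Let $p$ be fixed. Assume Conditions 1–3, and $\lambda_0\ge 1/C_0$ unless $M=\{1,\dots,p\}$. Then*
$$\mathcal K(M,s,\gamma)\le C(C_0,p)\left\{\frac{(d+\lambda^2/n+\log n)^2\log^3n}{n}\right\}^{1/8}.$$
*In particular, $\mathcal K\to0$ uniformly when $d=o(n^{1/2}/\log^{3/2}n)$ and $\lambda=o(n^{3/4}/\log^{3/4}n)$.*

The coefficients may be any mixture of zero, local and fixed values. The regime of ZLW has $d=O(1)$ and $\lambda^2/n=O(1)$, and there the corollary gives the rate $(\log^5n/n)^{1/8}$.

In high dimensions, every individual selection event may be rare. The next result shows that the bound is still small for the model actually selected, with high probability. It needs no minimum signal strength or irrepresentable condition.

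**Corollary 2.** *Assume Conditions 1–3. For some $1\le k_0\le p$, let $|M^*|\le k_0$ and $\max_j\|\mathcal I^{-1}e_j\|_1\le C_0k_0^{1/2}$. Take $\lambda=C_\lambda(nw)^{1/2}$ with a constant $C_\lambda\ge C_1$. Then*
$$\sum_{M\ne\emptyset,\ s}P(\hat M=M,\hat s=s)\,\sup_{\gamma\ne0}\mathcal K(M,s,\gamma)\le C(C_0,C_\lambda)\left\{\frac{k_0^9\log^5(np)}{n}\right\}^{1/8}.$$

For bounded $k_0$, this allows $\log p=o(n^{1/5})$.

### 4.3 Sharpness

**Theorem 2.** *There are models with $p=2$, $M=\{1\}$, $s=1$ and one fixed inspection time, satisfying Conditions 1–4 with a fixed $C_0$, for which the following hold.*

*(a) If $n^{3/4}\ll\lambda\ll n$, the model can be chosen so that $P(\mathcal E)\to1$ while the conditional coverage tends to zero.*

*(b) If $\lambda=n^{1/2}$ and $(n\log n)^{1/2}\ll d_n\ll n$, the models can be chosen so that $d\asymp d_n$ while the conditional coverage tends to zero.*

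*Coverage refers to the equal-tailed interval for $\tilde\beta^M$ at any fixed level.*

## 5 Discussion

The nonparametric baseline does not change the polynomial range of validity of the pivot. Corollary 1 reaches the exponents $1/2$ and $3/4$ with a baseline estimated at the cube-root rate. Theorem 2 shows failure beyond them even when the baseline is a single number.

Several questions remain. There are logarithmic gaps between Corollary 1 and Theorem 2. We do not claim that the power $1/8$ or the sparsity range in Corollary 2 is optimal. Tuning $\lambda$ by AIC or cross-validation changes the selection event and is not covered. Finally, our results concern the target (3), and we have not compared it with the Kullback–Leibler projection outside the local regime treated by ZLW.

## 6 Appendix

### 6.1 The order of the proofs

Section 6.2 records properties of the likelihood. Section 6.3 proves deterministic expansions of the profile score on an event of high probability, and Section 6.4 proves a continuity property of the pivot. Sections 6.5–6.7 prove Theorem 1, Corollary 2 and Theorem 2.

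Positive constants $c$ and $C$, and the constants in $O(\cdot)$, depend only on $C_0$ unless stated otherwise. Null sets on which the conditions fail are discarded.

### 6.2 The likelihood

Write $y_l=e^{z_l}$, $\psi_l=\partial\psi/\partial z_l$ and $q(t)=t/(e^t-1)$. Differentiation gives $\psi_2=y_2/(e^{y_2-y_1}-1)$, $\psi_1+\psi_2=-y_1+q(y_2-y_1)$, and
$$-\nabla^2\psi=\begin{pmatrix}\alpha_1&0\\0&\alpha_2\end{pmatrix}+\omega\begin{pmatrix}1&-1\\-1&1\end{pmatrix}, \tag{8}$$
where
$$\alpha_1=y_1\{1+q'(y_2-y_1)\},\qquad \alpha_2=-y_2q'(y_2-y_1),\qquad \omega=\frac{y_1y_2}{4\sinh^2\{(y_2-y_1)/2\}} .$$
The function $q$ is convex, with $-1/2<q'<0$ on $(0,\infty)$. This has two consequences.

* **(F1)** We have $y_1/2\le\alpha_1\le y_1$ and $y_2|q'(y_2)|\le\alpha_2\le y_2/2$. So $\psi$ is strictly concave. Moreover, $\alpha_l$ is bounded above and away from zero when $z_l$ is bounded, whatever the other coordinate.
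* **(F2)** On the convex set $\{z_2-z_1\ge c\}$, we have $|\psi_2|\le C$ and $|\psi_1|+\|\nabla^2\psi\|\le C(1+e^{z_1})$.

The gradient extends continuously to $z_1=-\infty$ and $z_2=\infty$.

The maximizer $\hat H_\beta$ exists by compactness. At a sample endpoint $t$, it equals $-\infty$ exactly when $t<\min_iR_i$, and $+\infty$ exactly when $t>\max_iL_i$. We extend it monotonically to $[\zeta,\tau]$. If $f$ is real-valued and $\hat H_\beta+tf$ is nondecreasing on the sample endpoints for small $t>0$, then
$$\mathbb P_n\nabla\psi\{z(\beta,\hat H_\beta)\}^\top f\le0. \tag{9}$$
The function $l_n$ is concave, and at each $\beta$ it is touched from below by the smooth function obtained by holding $H=\hat H_\beta$ fixed. Hence it is differentiable, with $S_j(\beta)=n\mathbb P_n\nabla\psi^\top\mathbf 1X_j$.

By Conditions 1 and 2, $\xi$ and $B$ are bounded. By (F1), the quadratic form defining $g_j$ is coercive, so $g_j$ exists and is unique. By (8), clipping $g$ to $[-C_0,C_0]$ cannot increase that form. Thus $|g_j|\le C_0$. We may therefore take $|\chi_j|\le C_0$, with $\chi_j$ constant on each side of $[-C_0,C_0]$.

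Given $X$ and the inspection times, the observation is multinomial. Its Bartlett identities and the normal equation for $g_j$ give, for every bounded $f$,
$$E\xi^\top f=0,\qquad EX_j^{\circ\top}Bf=0,\qquad E\tilde\ell=0,\qquad \mathcal I_{jl}=EX_j^{\circ\top}B\mathbf 1X_l . \tag{10}$$

**Remark.** The following standard argument gives the Lipschitz part of Condition 3 uniformly in $p$ (compare Huang and Wellner, 1997; Zeng et al., 2016). Suppose $H^*$ is bi-Lipschitz on $[\zeta,\tau]$ and $\mu$ has a density bounded away from zero there. Suppose that, uniformly in $X$, the conditional sub-densities of $R$ on $\{L=0\}$ and of $L$ on $\{R=\infty\}$ are bounded and Lipschitz. Suppose the same of the sub-density of $(L,R)$ on $[\zeta,\tau]^2\cap\{R-L\ge c\}$, and that it vanishes elsewhere. By (8), the normal equation has the form
$$\Big\{a_0(t)+\int b(t',t)\,dt'\Big\}g_j(t)=a_j(t)+\int b(t',t)g_j(t')\,dt' .$$
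Here $a_0\ge c$ and $b\ge0$, and $a_0$, $a_j$ and $t\mapsto b(\cdot,t)\in L_1$ are bounded and Lipschitz uniformly in $j$. Since $|g_j|\le C_0$, the $g_j$ are uniformly Lipschitz.

### 6.3 Expansions of the profile score

This subsection assumes Conditions 1–3.

**Lemma 1.** *For $x\ge w$, there is an event $\mathcal G_x$ of probability at least $1-e^{-x}$ on which the following hold.*

*(i) For every interval $A$, $\ \mu(A)/2-Cx/n\le\mu_n(A)\le2\mu(A)+Cx/n$.*

*(ii) For each $\varrho\in\{\xi,BX_1^\circ,\dots,BX_p^\circ\}$ and every $f$ whose supremum norm and total variation are at most one,*
$$|\mathbb P_n\varrho^\top f|\le C\big\{(\|f\|_n\log n/n)^{1/2}+\|f\|_n(x\log n/n)^{1/2}\big\}.$$

*(iii) For all $j,l$, the quantities $|\mathbb P_n\tilde\ell_j|$, $|\mathbb P_n\tilde\ell_j\tilde\ell_l-\mathcal I_{jl}|$ and $|\mathbb P_nX_j^{\circ\top}B\mathbf 1X_l-\mathcal I_{jl}|$ are at most $C(x/n)^{1/2}$.*

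**Proof.** Part (iii) follows from (10), Hoeffding's inequality and a union bound.

Partition $[\zeta,\tau]$ into at most $Cn$ intervals, called cells, each a singleton or of $\mu$-measure at most $1/n$. At most $(Cn)^{2l}$ sets are unions of $l$ runs of consecutive cells. Put $x_l=l\log n+x$. Bernstein's inequality, (10) and a union bound give, simultaneously for all $l\ge1$, all such sets $A$ and all $\varrho$,
$$n|\mathbb P_n\varrho^\top I_A|+n|\mu_n(A)-\mu(A)|\le C\big[\{n\mu(A)x_l\}^{1/2}+x_l\big].$$
A union of $l$ arbitrary intervals differs from such a set within at most $2l$ non-singleton cells. By the same display, these cells contain $O(x_l)$ sample endpoints. The bound therefore extends to all unions of $l$ intervals. This gives (i), and also $n\mu(A)\le2n\mu_n(A)+Cx_l$. Combining it with the trivial bound $|\mathbb P_n\varrho^\top I_A|\le C\mu_n(A)$ gives
$$|\mathbb P_n\varrho^\top I_A|\le C\{\mu_n(A)x_l/n\}^{1/2}.$$

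For (ii), we may assume $f\ge0$. On the sample endpoints, $A_t=\{f>t\}$ agrees with a union of $l_t$ intervals, where $\int_0^\infty l_t\,dt\le2$. By Cauchy–Schwarz, $\int\{\mu_n(A_t)l_t\}^{1/2}dt\le C\|f\|_n^{1/2}$. If $f_{(1)}\ge f_{(2)}\ge\cdots$ are the values of $f$ at the endpoints, then also
$$\int\mu_n(A_t)^{1/2}dt=n^{-1/2}\sum_if_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le C\|f\|_n(\log n)^{1/2}.$$
Integrating over $f=\int_0^\infty I_{A_t}dt$ proves (ii). ∎

Put $\epsilon_x=(\log n/n)^{1/3}+(x\log n/n)^{1/2}$. For a nondecreasing $H$, let $D=H-H^*$. Let $\bar D$ be $D$ clipped to $[-1,1]$, and let $[H]$ be $H$ clipped to $[-C_0-1,C_0+1]$. Since $\bar D$ is also the clipped value of $[H]-H^*$, its total variation is $O(1)$. For a sufficiently large constant $C_2$, define
$$\mathcal T_r=\{t:\ \mu(0,t]\ge C_2r^2,\ \mu[t,\infty)\ge C_2r^2\}.$$
Its complement has $\mu$-measure at most $2C_2r^2$.

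**Lemma 2.** *On $\mathcal G_x$, whenever $\epsilon_x\le r\le c$ and $\|\beta-\beta^*\|_1\le r$, the following hold for $H=\hat H_\beta$.*

*(a) $\mathbb P_n\{|\bar D|^2+e^{z_1}I(D(L)>1)\}\le Cr^2$.*

*(b) $H(R_i)-H(L_i)\ge1/(2C_0)$ for all $i$, and $|H|\le C_0+1$ on $\mathcal T_r$.*

*(c) $\|S(\beta)/n-\mathbb P_n\tilde\ell+\mathcal I(\beta-\beta^*)\|_\infty\le Cr^2$.*

**Proof.** (a) The function $H-\bar D=\operatorname{median}(H-1,H^*,H+1)$ is nondecreasing. So (9) applies with $f=-\bar D$ and gives
$$\mathbb P_n\{\xi-\nabla\psi(z)\}^\top\bar D\le\mathbb P_n\xi^\top\bar D .$$
Put $o=(\beta-\beta^*)^\top X$, so $|o|\le C_0r\le1/4$, and write $D[Z]=(D_1,D_2)^\top$. Let $\bar\alpha_l$ and $\bar\omega$ be the averages of the coefficients in (8) along the segment from $z^*$ to $z$. The integrand on the left equals
$$\sum_{l=1}^2\bar\alpha_l(D_l+o)\bar D_l+\bar\omega(D_1-D_2)(\bar D_1-\bar D_2).$$
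The last term is nonnegative. By (F1), the $l$th summand is at least $c\bar D_l^2$ if $|D_l|\ge2|o|$, and at least $-Co^2$ otherwise. If $D_1>1$, the first summand is also at least $(e^{z_1}-e^{z_1^*})/2\ge ce^{z_1}$.

The integrand is therefore at least $c\{|\bar D|^2+e^{z_1}I(D_1>1)\}-Cr^2$. This inequality extends to infinite values of $H$ by truncation and continuity. By Lemma 1(ii), the right side is at most $C(r^{3/2}\|\bar D\|_n^{1/2}+r\|\bar D\|_n)$. Part (a) follows.

(b) The first claim is trivial if $L_i=0$ or $R_i=\infty$. Otherwise take $t,t'$ from Condition 2. By Lemma 1(i) and (a), each of $[L_i,t]$ and $[t',R_i]$ contains a sample endpoint where $|D|\le Cr$. Monotonicity gives the claim.

If $t\in\mathcal T_r$ and $H(t)>C_0+1$, then $\bar D=1$ on $[t,\tau]$. This contradicts (a) and Lemma 1(i) when $C_2$ is large. The lower bound is symmetric.

(c) Following Huang (1996) and Murphy and van der Vaart (2000), we compose the least favorable direction with the estimator. Define
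$$\Psi_j(\beta,H)=\nabla\psi(z)^\top\{X_j\mathbf 1-\chi_j(H)[Z]\}.$$
The functions $H\pm t\chi_j(H)$ are nondecreasing for small $t$. So (9) gives $S_j(\beta)=n\mathbb P_n\Psi_j(\beta,\hat H_\beta)$. Also $\Psi_j(\beta^*,H^*)=\tilde\ell_j$.

Consider one observation and two pairs $(\beta,H)$ and $(\beta',H')$. Suppose both coefficients are within $\ell_1$-distance $r$ of $\beta^*$ and both pairs satisfy the gap bound in (b). Put
$$f=[H']-[H],\qquad f_j=\chi_j(H')-\chi_j(H),\qquad o=(\beta'-\beta)^\top X,$$
$$b=|\bar D|+|\bar D'|+r,\qquad \Gamma=|\nabla\psi(z')-\nabla\psi(z)|+|f|+|o| .$$
Then $|f_j|\le C_0|f|$. We claim that
$$\Psi_j(\beta',H')-\Psi_j(\beta,H)=-X_j^{\circ\top}B(f+o\mathbf 1)-\xi^\top f_j+O(b\,\Gamma). \tag{11}$$
The left side equals $\{\nabla\psi(z')-\nabla\psi(z)\}^\top\{X_j\mathbf 1-\chi_j(H')\}-\nabla\psi(z)^\top f_j$.

If $|D|$ and $|D'|$ are below one at each endpoint of the observation, the finite coordinates of $z,z',z^*$ lie in a compact convex set on which $\psi$ is smooth. Then (11) is Taylor's formula.

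Otherwise $b\ge1$, and it suffices that each term be $O(\Gamma)$. By (F2), only $\psi_1(z)f_j(L)$ needs comment. If $f_j(L)\ne0$, one of $H(L)$ and $H'(L)$ is at most $C_0$. Hence $|\psi_1(z)|\le C+|\psi_1(z')-\psi_1(z)|$, and (11) follows because $f_j$ is bounded.

Now apply (11) to $(\beta^*,H^*)$ and $(\beta,\hat H_\beta)$. In the notation of (a), (F2) gives $\Gamma\le C\{|\bar D|+r+e^{z_1}I(D(L)>1)\}$. Thus $\mathbb P_nb\Gamma\le Cr^2$. Also $\|f\|_n+\|f_j\|_n\le Cr$. Applying Lemma 1(ii) and (iii) to the linear terms proves (c). ∎

Next let $\mathbf Z$ and $\mathbf Z'$ be two samples that agree outside an index set $J$. Let $\mu_J$ count the endpoints of $Z_i$ and $Z_i'$ for $i\in J$. Primes denote quantities computed from $\mathbf Z'$.

**Lemma 3.** *Let $\mathbf Z,\mathbf Z'\in\mathcal G_x$, $\epsilon_x\le r\le c$ and $(n\log n)^{1/2}\le m\le r^{-2}$. Suppose that*
$$\mu_J(\mathcal T_r^c)=0,\qquad \mu_J(A)\le C\{m\mu_n(A)+\log n\}\quad\text{for all intervals }A. \tag{12}$$
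*Let $\beta$ and $\beta'$ be within $\ell_1$-distance $r$ of $\beta^*$, and put $\delta=m/n+\|\beta'-\beta\|_1$. Then*
$$\Big\|S'(\beta')-S(\beta)-\sum_{i\in J}\{\tilde\ell(Z_i')-\tilde\ell(Z_i)\}+n\mathcal I(\beta'-\beta)\Big\|_\infty\le C\{nr\delta+(n\delta\log n)^{1/2}\}.$$

**Proof.** Use the notation of (11), with $H=\hat H_\beta$ and $H'=\hat H'_{\beta'}$. The hypotheses give $|J|\le Cm$, $m\le nr$ and $\delta\le3r$. Integrating (12) over level sets shows that any $g$ with supremum norm and total variation $O(1)$ satisfies
$$\int|g|\,d\mu_J\le C(m\|g\|_n+\log n). \tag{13}$$

*Stability of the baseline.* Both $H$ and $H'$ are bounded by $C_0+1$ at all exchanged endpoints. Suppose $H(t)=-\infty$ at a common endpoint. Then $t$ lies to the left of $\mathcal T_r$ and of every $R_i$. So it lies to the left of every $R_i'$, and $H'(t)=-\infty$. The same argument applies to $+\infty$ and with the samples interchanged. Hence $\Delta=H'-H$, set to zero where both are infinite, is finite at all endpoints. It equals $f$ at the exchanged ones.

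Apply (9) to $\mathbf Z$ with direction $\Delta$, and to $\mathbf Z'$ with direction $-\Delta$. Adding the two inequalities gives
$$\sum_{i\notin J}\{\nabla\psi(z_i)-\nabla\psi(z_i')\}^\top\Delta[Z_i]\le C\int|f|\,d\mu_J .$$
For $i\notin J$, put
$$Q_i=\{\nabla\psi(z_i)-\nabla\psi(z_i')\}^\top(\Delta[Z_i]+o_i\mathbf 1)\ge0,\qquad \kappa_i=1+e^{z_{i1}}+e^{z_{i1}'} .$$
By (F2), the negative Hessian averaged along the segment from $z_i$ to $z_i'$ has norm at most $C\kappa_i$. By (F1), $\alpha_l\ge c$ on the part of the segment where the $l$th coordinate is bounded. These two facts give
$$|\nabla\psi(z_i)-\nabla\psi(z_i')|^2\le C\kappa_iQ_i,\qquad |f[Z_i]|^2\le C(Q_i+o_i^2).$$
Lemma 2(a), applied to both samples, gives $\sum_{i\notin J}\kappa_i\le Cn$ and $\sum_{i\notin J}\kappa_ib_i^2\le Cnr^2$.

Write $Q=\sum_{i\notin J}Q_i$. By (13) and Cauchy–Schwarz,
$$Q\le C(m\|f\|_n+\log n)+C\delta(nQ)^{1/2},\qquad n\|f\|_n^2\le C(Q+n\delta^2+m\|f\|_n+\log n).$$
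Since $m\le n\delta$ and $\log n\le n\delta^2$, we conclude that
$$\|f\|_n\le C\delta,\qquad Q\le Cn\delta^2. \tag{14}$$

*The score.* Sum (11) over $i\notin J$. Since $\Gamma_i^2\le C\kappa_i(Q_i+o_i^2)$, Cauchy–Schwarz and (14) bound the total remainder by $Cnr\delta$.

By (13), extending the sums of the linear terms to all of $\mathbf Z$ changes them by $O(m\delta+\log n)$. By Lemma 1 and (14), the extended sums equal
$$-n\{\mathcal I(\beta'-\beta)\}_j+O\{nr\delta+(n\delta\log n)^{1/2}\}.$$

At an exchanged observation, $\Psi_j$ differs from $\tilde\ell_j$ by $O(|\bar D|+|\bar D'|+r)$. We have $\|\bar D'\|_n\le\|\bar D\|_n+\|f\|_n\le Cr$. So (13) bounds the sum of these differences by $C(mr+\log n)$. All errors are of the stated order. ∎

### 6.4 Continuity of the pivot

**Lemma 4.** *On $\mathbb R\times(0,\infty]^2$, the function $\mathsf F$ is $2$-Lipschitz in each of the variables $y$, $\log(1+1/t_-)$ and $\log(1+1/t_+)$.*

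**Proof.** Let $h$ have density $f(h)\propto e^{-yh-h^2/2}$ on $[-t_-,t_+]$, so that $\mathsf F=P(h\le0)$. A truncated unit normal has variance at most one. Hence $|\partial_y\mathsf F|=|\operatorname{cov}\{h,I(h\le0)\}|\le1/2$.

With $t=t_+$, we have $\partial_t\mathsf F=-\mathsf Ff(t)$. For $-t_-\le h\le0\le u\le t$,
$$f(h)f(t)=f(h+u)f(t-u)e^{-u(t-u-h)}\le f(h+u)f(t-u)e^{-u(t-u)} .$$
Multiply by $e^{u(t-u)}$ and integrate over $h$ and then over $u$. This gives $\mathsf Ff(t)(t+t^3/6)\le1$, and so $\mathsf Ff(t)(t+t^2)\le2$. The claim follows because the derivative of $\log(1+1/t)$ is $-1/(t+t^2)$. The variable $t_-$ is handled symmetrically. ∎

### 6.5 Proof of Theorem 1

We may assume that $\Xi$ is below any fixed small constant, since otherwise (7) is trivial. Set
$$x=30a^2,\quad r=\Big(\frac{\log n}{n}\Big)^{1/3}+\Big(\frac{kx\log n}{n}\Big)^{1/2},\quad m=C_3(nk\log n)^{1/2},\quad \rho=C_4\Big(\frac{k^3w^3}{n}\Big)^{1/4},\quad \sigma=\frac{\Xi^{1/2}}{Na},$$
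where $C_3,C_4\ge1$ are chosen below.

Since $N\ge k$ and $a^2\ge kw$, we have $k^9w^5\le\Xi^4n$ and $kaw^{3/4}\le\Xi n^{1/4}$. In particular, $n$ is large. Substitution gives
$$k^{1/2}r\le Cn^{-1/4},\quad kr\le C\Xi,\quad mr^2\le C\Xi^{1/2},\quad x\le C\Xi^2n^{1/2},\quad (\rho+\iota)/\sigma\le C\Xi^{1/2}. \tag{15}$$

Normalize $\gamma$ so that $\gamma^\top\mathcal I_{M,M}^{-1}\gamma=1$. Let $\nu=\mathcal I_{M,M}^{-1}\gamma$, extended by zeros to $\mathbb R^p$. Then $\nu^\top\mathcal I\nu=1$ and $\|\nu\|_2+\|\gamma\|_2\le C$.

#### 6.5.1 The good event

Let $W=n^{1/2}\mathbb P_n\tilde\ell$ and $M^+=M\cup M^*$. Let $\mathcal G$ be the part of $\mathcal G_x$ on which
$$\|W_{M^+}\|_2\le Ca,\qquad \|\mathcal I^{-1}W\|_\infty\le Ca,\qquad \#\{j:|W_j|\ge\lambda_0/4\}\le Ca^2/\lambda_0^2. \tag{16}$$
The last requirement is imposed only if $\lambda_0\ge C_1w^{1/2}$.

Each requirement fails with probability at most $e^{-x}$. For the first two, apply Bernstein's inequality to linear combinations of $\tilde\ell$ with variance $O(1)$ and bound $O(k^{1/2})$, using $kx\le n$. Take a union bound over a $1/2$-net of the unit sphere in $\mathbb R^{M^+}$, or over the $p$ coordinates.

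For the third, let $l=\lceil Cx/\lambda_0^2\rceil$, so that $l\lambda_0\le n^{1/2}$ by (15). A signed sum of $l$ coordinates of $\tilde\ell$ has variance and bound $O(l)$. The corresponding sum for $W$ is therefore at least $l\lambda_0/4$ with probability at most $e^{-cl\lambda_0^2}$. There are at most $(2p)^l$ such sums, and the claim follows for large $C_1$.

Thus $P(\mathcal G^c)\le4e^{-x}\le P(\mathcal E)/n$.

#### 6.5.2 The KKT conditions

Let $u$ be supported on $M^+$, with $\|u\|_2\le a(\log n/n)^{1/2}$. Then $\|u\|_1\le r$. By Lemma 2(c), (15) and (16), on $\mathcal G$,
$$\|\{S(\beta^*+u)/n+\mathcal Iu\}_{M^+}\|_2\le Can^{-1/2}. \tag{17}$$

Take a sample in $\mathcal E\cap\mathcal G$, which is nonempty. For $u$ on the segment from $0$ to $\hat\beta-\beta^*$, concavity gives
$$S(\beta^*+u)^\top u\ge S(\hat\beta)^\top u\ge-\lambda\|u\|_1\ge-an^{1/2}\|u\|_2 .$$
Together with (17), this forces $\|\hat\beta-\beta^*\|_2\le Can^{-1/2}$. Since $\hat\beta_{-M}=0$, we obtain the deterministic bound $\|\beta^*_{-M}\|_2\le Can^{-1/2}$.

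Now take any sample in $\mathcal G$, and maximize $l_n(\beta)-\lambda s^\top\beta_M$ subject to $\beta_{-M}=0$. By (17), the outward radial derivative is negative on a sphere of radius $Can^{-1/2}$ about $(\beta_M^*,0)$. So maximizers exist, and each maximizer $\hat\beta^M$ satisfies
$$S_M(\hat\beta^M)=\lambda s,\qquad \|\hat\beta^M-\beta^*\|_2\le Can^{-1/2},\qquad \|\hat\beta^M-\beta^*\|_1\le r .$$
Choose one measurably, equal to $\hat\beta$ on $\mathcal E$. Define $V\in\mathbb R^p$ and the affine function $Y$ by
$$V_M=n^{1/2}\hat\beta_M^M,\qquad V_{-M}=n^{-1/2}S_{-M}(\hat\beta^M),\qquad Y(V)=\gamma^\top\big(V_M+\lambda_0\mathcal I_{M,M}^{-1}s-n^{1/2}\tilde\beta^M\big).$$
Then $Y(V+h\nu)=Y(V)+h$. By Lemma 2(c) and (3), on $\mathcal G$,
$$Y(V)=\nu^\top W+O\{(nk)^{1/2}r^2\},\qquad |Y(V)|\le Ca. \tag{18}$$

The *slacks* of $V$ are the numbers $s_jV_j$ for $j\in M$, and $\lambda_0\pm V_j$ for $j\notin M$. Let $\mathcal R_t$ be the set where all slacks are at least $t$. On $\mathcal G$,
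$$|M|+\#\{j\notin M:|V_j|\ge\lambda_0/2\}\le CN. \tag{19}$$
This is trivial if $N=p$. Otherwise use (16), together with the following consequence of Lemma 2(c): $V_{-M}-W_{-M}$ is the sum of a vector of Euclidean norm $O(a)$ and a vector of supremum norm $O(\Xi^{1/2})$.

#### 6.5.3 The coupling

Let $h_0=4(\log n)^{1/2}$. We use two kinds of tilt $v$, each with an associated shift $v^\sharp$:

* $v$ is supported on $M$, $v^\top\mathcal Iv\le h_0^2$, and $v^\sharp=v$;
* $v=h\mathcal I^{-1}e_j$ with $j\notin M$ and $|h|\le1$, and $v^\sharp=he_j$.

In both cases $\|v\|_1\le C(k\log n)^{1/2}$ and $v^\top\mathcal Iv\le h_0^2$. Choose $C_3$ so that $|v^\top\tilde\ell|\le mn^{-1/2}$. Put $\mathcal L_v=\prod_i\{1+n^{-1/2}v^\top\tilde\ell(Z_i)\}$.

**Lemma 5.** *Let $\phi,\phi_1\ge0$ be measurable, with $\phi(u)\le\phi_1(u')$ whenever $\|u'-u-v^\sharp\|_\infty\le\rho$. Then*
$$E\{\phi(V);\mathcal G\}\le(1+C\Xi^{1/2})\,E\{\phi_1(V)\mathcal L_v;\mathcal G\}+e^{-6a^2}\sup\phi .$$

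**Proof.** Independently of $\mathbf Z$, put each index in $J$ independently with probability $m/n$. Replace each $Z_i$ with $i\in J$ by an independent draw from $(1+n^{1/2}v^\top\tilde\ell/m)\,dP$, whose density lies in $[0,2]$. The new sample $\mathbf Z'$ has likelihood ratio $\mathcal L_v$. Since $E\mathcal L_v^2\le\exp(v^\top\mathcal Iv)\le n^{16}$, Cauchy–Schwarz gives $P(\mathbf Z'\notin\mathcal G)\le2e^{-7a^2}$.

Condition on any $\mathbf Z\in\mathcal G$. We show that, except with conditional probability $C\Xi^{1/2}$, (12) holds and
$$\Big\|\sum_{i\in J}\{\tilde\ell(Z_i')-\tilde\ell(Z_i)\}-n^{1/2}\mathcal Iv\Big\|_\infty\le C\{(mw)^{1/2}+mr\}. \tag{20}$$
For an interval $A$, the count $\mu_J(A)$ is a sum of independent variables in $[0,4]$. By Lemma 1(i), its mean is at most
$$m\mu_n(A)+2m\mu(A)\le Cm\min\{\mu_n(A),\mu(A)\}+Cmr^2 .$$
The first part of (12) thus fails with probability at most $Cmr^2$. For the second part, refine the cells of Lemma 1 by making each sample endpoint a singleton, and apply Bernstein's inequality to the $O(n^2)$ runs of cells. Every interval lies in a run with the same $\mu_n$-measure. So the second part fails with probability at most $1/n$. The sum in (20) has conditional mean $n^{1/2}\mathcal Iv-m\mathbb P_n\tilde\ell$ and coordinate variances $O(m)$. By Bernstein's inequality, (20) also fails with probability at most $1/n$.

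Suppose that (12) and (20) hold and $\mathbf Z'\in\mathcal G$. Let $y=n^{1/2}(\hat\beta^{M\prime}-\hat\beta^M)$ and $\delta=m/n+n^{-1/2}\|y\|_1$. Lemma 3 gives
$$n^{-1/2}\{S'(\hat\beta^{M\prime})-S(\hat\beta^M)\}=\mathcal I(v-y)+\varepsilon,\qquad \|\varepsilon\|_\infty\le C\{n^{1/2}r\delta+(\delta w)^{1/2}\}. \tag{21}$$
The left side vanishes on $M$. For both kinds of tilt, $(\mathcal Iv)_M=\mathcal I_{M,M}v_M^\sharp$. Hence $\|y_M-v_M^\sharp\|_2\le Ck^{1/2}\|\varepsilon\|_\infty$, and so
$$\delta\le Cm/n+Ckr\delta+Ck(\delta w/n)^{1/2}.$$
Since $kr$ is small and $k^2w\le n^{1/2}\le m$, this implies $\delta\le Cm/n$. By (15), $\|\varepsilon\|_\infty\le Ck^{1/4}w^{3/4}n^{-1/4}$.

The remaining coordinates of (21) give $V'_{-M}-V_{-M}=v^\sharp_{-M}+O(k^{1/2}\|\varepsilon\|_\infty)$ in supremum norm. For large $C_4$, therefore, $\|V'-V-v^\sharp\|_\infty\le\rho$, and so $\phi(V)\le\phi_1(V')$. The conditional failure probability was bounded uniformly over $\mathbf Z\in\mathcal G$. Taking expectations gives
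$$(1-C\Xi^{1/2})E\{\phi(V);\mathcal G\}\le E\{\phi_1(V');\mathbf Z'\in\mathcal G\}+2e^{-7a^2}\sup\phi,$$
which proves the lemma. ∎

The same calculation with $J=\emptyset$ and $v=0$ shows that any two restricted maximizers give values of $V$ within $\rho$ of each other.

Suppose $V\in\mathcal R_\sigma$. Then $\hat\beta^M$ solves the lasso problem, with strict inactive constraints. All lasso solutions share the same score, because the concave differentiable function $l_n$ is affine between any two of them. So every solution is supported on $M$ and is a restricted maximizer. It has signs $s$ because $\sigma>\rho$. Thus
$$\{V\in\mathcal R_\sigma\}\cap\mathcal G\ \subset\ \mathcal E\cap\mathcal G\ \subset\ \{V\in\mathcal R_0\}. \tag{22}$$

#### 6.5.4 The boundary of the selection region

Let $G(t)=P(V\in\mathcal R_t,\mathcal G)$ and $h_1=1/(8C_0a)$. Then $\rho\le\sigma\le h_1$. Also $4h_1\le\lambda_0/2$ whenever there are inactive coordinates.

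Fix $t\le\sigma$ and one slack $\mathsf s(V)$. For $0\le h\le h_1$, choose the tilt whose shift increases this slack by $h$ and moves no other coordinate. By Lemma 1(iii) and (16), $\mathcal L_v\le\exp(v^\top W)\le C$ on $\mathcal G$. For an inactive coordinate, the opposite slack stays above $2\lambda_0-4h_1\ge t$ under the perturbations below. Lemma 5 gives
$$P(V\in\mathcal R_t,\ \mathsf s<t+\rho,\ \mathcal G)\le CP(V\in\mathcal R_{t-\rho},\ t+h-\rho\le\mathsf s\le t+h+2\rho,\ \mathcal G)+e^{-6a^2}.$$
Averaging over $h\in[0,h_1]$ bounds the first term on the right by $Ca\rho\,P(V\in\mathcal R_{t-\rho},\mathsf s\le4h_1,\mathcal G)$. Sum over the slacks and use (19). With $\kappa=CNa\rho\le1/4$ and $\varepsilon_0=P(\mathcal E)/n$, we obtain
$$G(t)-G(t+\rho)\le\kappa\{G(t-\rho)+\varepsilon_0\}\qquad\text{for all }t\le\sigma .$$

Put $G_l=G(\sigma-l\rho)+\varepsilon_0$ and $q_l=G_l/G_{l-1}$. The last inequality says that $1-1/q_l\le\kappa q_{l+1}$ for $l\ge1$. The sequence $G_l$ is positive, nondecreasing and bounded, so $q_l\to1$. Also, $q_{l+1}\le2$ implies $q_l\le(1-2\kappa)^{-1}\le2$. Backward induction gives $q_l\le(1-2\kappa)^{-1}$ for every $l$.

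Multiplying $\lceil\sigma/\rho\rceil+1$ of these bounds gives $G(-\rho)\le(1+C\Xi^{1/2})\{G(\sigma)+\varepsilon_0\}$. By (22),
$$(1-C\Xi^{1/2})P(\mathcal E)\le G(\sigma)\le G(-\rho)\le(1+C\Xi^{1/2})P(\mathcal E). \tag{23}$$

#### 6.5.5 The law of the pivot

For a point $V$ whose slacks all exceed $t$, put $F_t(V)=\mathsf F(Y(V),t_-,t_+)$, where $[-t_-,t_+]=\{h:V+h\nu\in\mathcal R_t\}$. Explicitly,
$$1/t_\pm=\max_{j\in M}\frac{(\mp s_j\nu_j)_+}{s_jV_j-t}.$$
Let $V\in\mathcal R_\sigma$ and $\|V''-V\|_\infty\le\rho$. Passing from $F_0(V)$ to $F_\rho(V'')$ multiplies $1/t_\pm$ by $1+O(\rho/\sigma)$ and changes $Y$ by $O(k^{1/2}\rho)$. By Lemma 4, $|F_\rho(V'')-F_0(V)|\le C\Xi^{1/2}$.

Fix $u\in[0,1]$. With the constant from (18) in the first set and the one just obtained in the second, define
$$A=\{V\in\mathcal R_\sigma:|Y(V)|\le Ca,\ F_0(V)\le u\},\qquad A'=\{V\in\mathcal R_{\sigma-\rho}:F_\rho(V)\le u+C\Xi^{1/2}\}.$$
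For $|h|\le h_0$, let
$$\phi_h(V)=\frac{I_A(V)\,I(V+h\nu\in\mathcal R_0)\,e^{-hY(V)-h^2/2}}{\Pi_0(V)},\qquad \Pi_t(V)=\int_{-h_0}^{h_0}I(V+h\nu\in\mathcal R_t)\,e^{-hY(V)-h^2/2}\,dh .$$
Then $\int_{-h_0}^{h_0}\phi_h\,dh=I_A$. For $V\in A$, the map $h\mapsto\phi_h(V)$ is a density on an interval of length at least $c\sigma$, with logarithmic slope $O(a)$. Hence $\sup\phi_h\le C/\sigma\le Cn$.

Let $V\in A$, $\|V'-V-h\nu\|_\infty\le\rho$ and $V''=V'-h\nu$. Then $V''\in A'$ and $h_0|Y(V)-Y(V'')|\le C\Xi$. It follows that $\Pi_0(V)\ge e^{-C\Xi}\Pi_\rho(V'')$. Therefore
$$\phi_h(V)\le e^{C\Xi}\,I(V'\in\mathcal R_{-\rho})\,\frac{I_{A'}(V'-h\nu)}{\Pi_\rho(V'-h\nu)}\,e^{-hY(V')+h^2/2}.$$
Next use $\log(1+t)\le t-t^2/2+t^3/3$, Lemma 1(iii) and (18). On $\mathcal G$,
$$\log\mathcal L_{h\nu}-hY(V)+h^2/2\le C\big\{mr^2+h_0^2k(x/n)^{1/2}+h_0^3k^{3/2}n^{-1/2}\big\}\le C\Xi^{1/2}.$$
Apply Lemma 5 with $v=h\nu$ and integrate over $h$. The exponential factors cancel, leaving
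$$P(V\in A,\mathcal G)\le(1+C\Xi^{1/2})\,E\Big[\int_{-h_0}^{h_0}\frac{I_{A'}(V-h\nu)}{\Pi_\rho(V-h\nu)}\,dh;\ V\in\mathcal R_{-\rho},\ \mathcal G\Big]+\varepsilon_0. \tag{24}$$

We bound the inner integral deterministically. It vanishes unless the line $V+\mathbb R\nu$ meets $A'$. In that case, parametrize the line by the value $y$ of $Y$. Let $f$ be the standard normal density truncated to the part of the line in $\mathcal R_\rho$. Write $F$ for its distribution function and $y_0$ for its mode. On this line,
$$F_\rho=F(y),\qquad \frac1{\Pi_\rho}=\frac{f(y)}{F(y+h_0)-F(y-h_0)} .$$

Moving a distance $h_0/2$ farther from $y_0$ multiplies $f$ by at most $e^{-h_0^2/8}=n^{-2}$. So the denominator is at least $1-n^{-2}$ when $|y-y_0|\le h_0/2$.

When $|y-y_0|>h_0/2$, moving a distance $t\le h_0/2$ toward $y_0$ multiplies $f$ by at least $e^{t^2/2}$. The ratio is then at most $(\int_0^{h_0/2}e^{t^2/2}dt)^{-1}\le C/n$.

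Finally, $\int I\{F(y)\le u'\}f(y)\,dy\le u'$ for every $u'\ge0$. The inner integral in (24) is thus at most $u+C\Xi^{1/2}$. By (18) and (23),
$$P(V\in\mathcal R_\sigma,\ F_0(V)\le u,\ \mathcal G)\le(u+C\Xi^{1/2})P(\mathcal E). \tag{25}$$

#### 6.5.6 Estimated information and conclusion

Suppose that $\mathcal G$ occurs, $V\in\mathcal R_\sigma$ and $\|\hat{\mathcal I}-\mathcal I_{M,M}\|_{\rm op}\le\iota$. Then
$$\|\hat\nu-\nu_M\|_2\le C\iota,\qquad |\hat Y-Y(V)|\le C\iota(|Y(V)|+k^{1/2}\lambda_0)\le C\iota a,\qquad |1/\hat t_\pm-1/t_\pm|\le C\iota/\sigma .$$
Lemma 4 gives $|\hat F-F_0(V)|\le C\Xi^{1/2}$. With (22), (23) and (25), this bounds $P(\hat F\le u\mid\mathcal E)-u$ by the right side of (7). Replacing $\gamma$ by $-\gamma$ replaces each pivot by one minus itself, and gives the opposite inequality. This proves (7).

For the estimator (5), (15) gives $r\le C\epsilon$. On $\mathcal E\cap\mathcal G$, the four evaluation points therefore lie within $\ell_1$-distance $C\epsilon$ of $\beta^*$. The difference formula is exact for affine functions, so Lemma 2(c) bounds each entry of the error by $C\epsilon$. Its operator norm is then at most $C|M|\epsilon\le Ck^{1/2}n^{-1/4}$. Take $\iota$ equal to this bound and use $P(\mathcal G^c\mid\mathcal E)\le1/n$. ∎

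### 6.6 Proof of Corollary 2

We may assume that $k_0^9w^5/n$ is small. Apply Lemma 2 with $x=w$ and $r=\epsilon_w+13C_0k_0\lambda/n$. For large $C_1$, on $\mathcal G_w$,
$$\|S(\beta^*+u)+n\mathcal Iu\|_\infty\le\lambda/2\qquad\text{whenever }\|u\|_1\le r .$$

We now use the standard lasso argument (Bickel et al., 2009). Let $u$ lie on the segment from $0$ to $\hat\beta-\beta^*$, with $\|u\|_1\le r$. By concavity, the penalized likelihood at $\beta^*+u$ is at least its value at $\beta^*$. Integrating the score bound gives
$$nu^\top\mathcal Iu+\lambda\|u_{-M^*}\|_1\le3\lambda\|u_{M^*}\|_1 .$$
Hence $\|u\|_2\le3C_0k_0^{1/2}\lambda/n$ and $\|u\|_1\le12C_0k_0\lambda/n<r$. The segment therefore never leaves the ball, and these bounds hold for $u=\hat\beta-\beta^*$. Every $j\in\hat M$ has $|(\mathcal Iu)_j|\ge\lambda/(2n)$. So $|\hat M\cup M^*|\le k:=\min(p,Ck_0)$, with probability at least $1-1/n$.

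There are at most $(2p+1)^k$ pairs $(M,s)$ with $|M|\le k$. Those with $d>k\log(2p+1)+\log n$ have total probability at most $1/n$. For every other pair with $|M\cup M^*|\le k$, we have $a^2\le Ckw$ and $N\le Ck$, where $C$ may now depend on $C_\lambda$. Theorem 1 gives the result. ∎

### 6.7 Proof of Theorem 2

Inspect each subject at time one, and let $\Delta=I(T\le1)$. Let $X$ take the values $(0,-1)$, $(0,1)$ and $(1,0)$. The model is a saturated binary regression with success probability $\pi(z)=1-\exp(-e^z)$ at linear predictor $z$. It contains every positive distribution on the six values of $(X,\Delta)$. With $g=\operatorname{logit}\pi$,
$$\pi''(0)=0,\qquad g''(0)/g'(0)=(e-2)/(e-1)\ne0 .$$

Let $P_0$ have uniform $X$, $H(1)=0$ and $\beta=(b,0)$, for a small fixed $b>0$. Conditions 1–4 hold uniformly near $P_0$. By the implicit function theorem, $S/n$ and the restricted estimator are smooth functions of their arguments and of the cell frequencies near $P_0$.

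In both cases below, take $\gamma=1$. We will have $\hat\beta_1\to b$ in conditional probability. Then $\hat t_+=\infty$ and $\hat t_-\to\infty$, so Lemma 4 gives $\hat F-\Phi(\hat Y)\to0$. It therefore suffices to show that $|\hat Y|\to\infty$ in conditional probability.

**(a)** Take $P=P_0$ and $t=\lambda/n$. Let $z_c$ be the local inverse of $z\mapsto\{\pi(c)-\pi(z)\}g'(z)$ near $z=c$. The population restricted solution is
$$\beta(t)=z_b(3t)-z_0(-3t/2).$$
For $c=0$, the function being inverted has second derivative $-2\pi'(0)g''(0)\ne0$ at zero. Hence $\beta''(0)=9z_b''(0)-9z_0''(0)/4\ne0$ for small $b$.

The sample solution is $\beta(t)+O_P(n^{-1/2})$. By symmetry, its inactive score is $O_P(n^{1/2})=o_P(\lambda)$. So $P(\mathcal E)\to1$.

The true information is $-1/\beta'(0)$, and (5) equals $-1/\beta'(t)+O_P(n^{-1/2})$. Thus
$$\bar\beta^M-b=\pm\beta''(0)t^2/2+O(t^3)+O_P(n^{-1/2}),$$
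with the plus sign for the true information and the minus sign for (5). Since $\tilde\beta^M=b$ and $n^{1/2}t^2\to\infty$, we have $|\hat Y|\to\infty$.

**(b)** Let $\vartheta=(d_n/n)^{1/2}$, and let $\xi_0=X_2\{\Delta-\pi(0)\}g'(0)$ be the score for $\beta_2$ at $P_0$. Take
$$dP=\exp\{\vartheta\xi_0-\kappa(\vartheta)\}\,dP_0,$$
where the normalizing constant satisfies $\kappa(\vartheta)\asymp\vartheta^2$. Put $W_0=n^{1/2}\mathbb P_n\xi_0$. Let $O\in\mathbb R^6$ be $n^{1/2}$ times the deviation of the cell frequencies from $P_0$.

At $P_0$, the information between $\beta_2$ and $(\beta_1,H)$ vanishes by symmetry. For $\|O\|\le cn^{1/2}$, Taylor expansion therefore gives
$$|V_2-W_0|\le Cn^{-1/2}(1+\|O\|^2).$$
On $\mathcal E$ we have $V_2\le1$, so $W_0\le1+Cn^{-1/2}(1+\|O\|^2)$. This last inequality also holds for $\|O\|>cn^{1/2}$, because $W_0\le C\|O\|$.

Put $\Omega=\exp\{\vartheta n^{1/2}-n\kappa(\vartheta)\}$. On $\mathcal E$, the likelihood ratio of $P^n$ to $P_0^n$ is at most $\Omega\exp\{C\vartheta(1+\|O\|^2)\}$. Under $P_0$, the vector $O$ has sub-Gaussian tails. For large $n$ and all $y\ge0$, therefore,
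$$P(\mathcal E,\ \|O\|\ge y)\le C\,\Omega\,e^{-cy^2}.$$

For a lower bound, start from cell counts within a bounded distance of $nP_0$. Change $\Delta$ from zero to one, one subject at a time, in the group $X_2=1$. Stop just before $V_2$ reaches one. The resulting table lies in $\mathcal E$, and has $\|O\|\le C$ and $W_0\ge1-Cn^{-1/2}$. By Stirling's formula, its $P_0$-probability is at least $cn^{-5/2}$. Hence $P(\mathcal E)\ge c\,\Omega\,n^{-5/2}$.

The two bounds show that $d\asymp n\vartheta^2=d_n$, and that $\|O\|\le C(\log n)^{1/2}$ with conditional probability tending to one. On that event, $|\bar\beta^M-b|\le C(\log n/n)^{1/2}$.

It remains to compute the target. Under $P$, the linear predictor is $b$ in the group $X_1=1$. In the groups $X_2=\pm1$, it solves $g(z_\pm)=g(0)\pm\vartheta g'(0)$, so
$$z_\pm=\pm\vartheta-\frac{g''(0)}{2g'(0)}\vartheta^2+O(\vartheta^3).$$
The target (3) is the slope in the information-weighted regression of the linear predictor on $X_1$. It equals $b$ minus the average of $z_\pm$ with weights
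$$P(X_2=\pm1)\,\pi'(z_\pm)g'(z_\pm)\ \propto\ 1\pm\vartheta g''(0)/g'(0)+O(\vartheta^2).$$
Therefore
$$\tilde\beta^M=b-\frac{e-2}{2(e-1)}\,\vartheta^2+O(\vartheta^3).$$
Since $\vartheta^2\gg(\log n/n)^{1/2}$, we have $\hat Y\to\infty$ in conditional probability. ∎
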